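\documentclass[letterpaper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{An Approach using Rate Allocation for Two-Sided End-to-End Bounds in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-to-end bounds based on moment generating functions usually apply one exponential parameter to all nodes of a path. If the nodes differ, they can overestimate the backlog by an unbounded factor. For discrete-time tandem networks with independent arrival and service processes, i.i.d.\ increments and light-tailed arrivals, we derive backlog and delay bounds in which each node has its own parameter. The prefactor comes from an explicit problem of sharing spare capacity among the nodes. For work-conserving nodes under a regularity condition on the individual processes, we prove matching lower bounds. They determine the steady-state mean backlog, and the backlog and delay quantiles at all violation probabilities below a constant, up to a factor that does not depend on the number $H$ of nodes or on how much the nodes differ. The factor is absolute for batch Poisson processes (utilization at least $1/2$, at most one batch per slot on average) and for bounded increments in heavy traffic. In these two families, with equal mean service rates, the mean backlog exceeds the sum of the variance-to-spare-capacity ratios by a factor $O(\log\log H)$, and this order is attained.
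\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{andem} queues have explicit solutions only for special arrival and service laws. Stochastic network calculus therefore works with bounds, expressed through the effective bandwidth $\alpha$ of the traffic and the effective capacities $\beta_1,\ldots,\beta_H$ of the nodes. At a single node, Kingman's martingale inequality \cite{kingman} bounds the tail of the backlog by one exponential. For $H$ independent nodes with independent increments, the calculus of moment generating functions \cite{chang,fidler} gives
\begin{equation}
P\{B(t)>x\}\le e^{-\theta x}\prod_{h=1}^H\frac{1}{1-e^{-\theta(\beta_h(\theta)-\alpha(\theta))}}
\label{mgf}
\end{equation}
for the end-to-end backlog and $0<\theta<\theta^*=\sup\{s:\alpha(s)\le\min_h\beta_h(s)\}$. Without independence, a network service curve with relaxed rates gives bounds of order $H\log H$ \cite{cbl}. Angrishi and Killat \cite[Theorem III.1]{ak} proposed to replace the right side of (\ref{mgf}) by a shifted Erlang tail that depends only on $\theta^*x$ and $H$. Bouillard \cite{bouillard} showed that their argument is not sound, and improved (\ref{mgf}) by applying a martingale at one node. For tandems described by the service times of customers, Ganesh \cite{ganesh} found the decay rate of the delay, and Ciucu and Mehri \cite{cm} obtained polynomial-exponential bounds. To our knowledge, none of these bounds has been shown to be within a constant factor of the true backlog or delay, uniformly over long paths of dissimilar nodes. For (\ref{mgf}) we will see that this is false.

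This paper keeps the model of \cite{ak} and replaces the error function of its main theorem by $e^{-\theta(x-\Psi)}$. Here $\Psi$ is the value of a rate allocation problem, in which each node reserves spare capacity on the way to the nearest burstier node upstream or downstream. The upper bound needs no assumptions beyond the model and allows every decay rate $\theta<\theta^*$. The main result is a converse. For work-conserving nodes under a regularity condition, the backlog that is exceeded with a small probability $\varepsilon$ has order $\Psi+\theta^{-1}\log(1/\varepsilon)$, and a corresponding statement holds for the delay. This is true of every individual regular network, with constants that depend only on the regularity parameter.

Several ingredients have a history. Paying for a union bound over a time grid with spare capacity is the rate relaxation of \cite{cbl}. Treating each scale separately is the principle of chaining \cite{talagrand}, and convex duality is used to obtain lower bounds on Gaussian suprema in \cite{borst}. The objective of the allocation problem is that of weighted proportional fairness \cite{kelly}. In a related spirit, \cite{bsv} determines the shape function of last passage percolation up to constants, whereas our problem has finitely many rows, each with its own law.

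Section \ref{sec:SNC} describes the model and the allocation problem. Section \ref{sec:bounds} proves the upper bounds. Section \ref{sec:accuracy} proves the lower bounds and compares the results with earlier ones, and Section \ref{sec:conclusion} concludes.

\section{Notation and Assumptions}
\label{sec:SNC}
Time is slotted, and a flow crosses the nodes $1,\ldots,H$ in this order. We write $A(u,v)$ for the traffic that enters the network in $(u,v]$ and $S_h(u,v)$ for the service offered by node $h$ in this interval, with $A(t)=A(0,t)$ and $S_h(t)=S_h(0,t)$. The processes $A,S_1,\ldots,S_H$ are independent, and each has nonnegative i.i.d.\ increments. The mean rates $\lambda=E[A(1)]$ and $\mu_h=E[S_h(1)]$ satisfy $0<\lambda<\mu_h<\infty$. The mean spare capacities are $g_h=\mu_h-\lambda$, and we put $g_0=\min_{h\ge1}g_h$.

The input $A_h$ and the output $D_h$ of node $h$, where $A_1=A$ and $A_{h+1}=D_h$, satisfy the dynamic server condition \cite{chang}
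\begin{equation}
\min_{0\le u\le t}\{A_h(u)+S_h(u,t)\}\le D_h(t)\le A_h(t).
\label{server}
\end{equation}
The node is \emph{work-conserving} if the first inequality is an equality. The end-to-end backlog and delay are $B(t)=A(t)-D_H(t)$ and $W(t)=\min\{d\in\mathbb N_0:A(t-d)\le D_H(t)\}$.

A \emph{path} is a sequence of integers $0=t_{H+1}\le t_H\le\cdots\le t_1$. It assigns the interval $(t_{h+1},t_h]$, of length $\ell_h$, to node $h$. Define
\begin{equation}
B=\sup_{\text{paths}}\Big\{A(t_1)-\sum_{h=1}^H S_h(t_{h+1},t_h)\Big\},\qquad
W=\inf\{d\in\mathbb N_0:A(d)\ge B\}.
\label{steady}
\end{equation}
Iterating (\ref{server}) and reversing time in $(0,t]$ bounds $B(t)$ and $W(t)$ by the same expressions with the restriction $t_1\le t$, with equality for work-conserving nodes. Thus $B$ and $W$ stochastically dominate $B(t)$ and $W(t)$. For work-conserving nodes they are the steady-state backlog and delay.

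The effective bandwidth and the effective capacities are
\[
\alpha(s)=\frac1s\log E\big[e^{sA(1)}\big],\qquad \beta_h(s)=-\frac1s\log E\big[e^{-sS_h(1)}\big],\qquad s>0.
\]
We assume that $\alpha$ is finite near $0$. Recall that $\alpha\ge\lambda$ is nondecreasing and that $\beta_h\le\mu_h$ is nonincreasing. Exponents $\theta,\theta_1,\ldots,\theta_H$ are \emph{admissible} if $0<\theta\le\theta_h$ and $\alpha(\theta)<\beta_h(\theta_h)$ for all $h$. For admissible exponents, put
\begin{equation}
b_h=\frac1{\theta_h},\qquad \delta_h=\beta_h(\theta_h)-\alpha(\theta),\qquad
c_h=\max\big\{\delta_h,\;2(\beta_h(\theta_h)-\beta_h(2\theta_h))\big\}.
\label{params}
\end{equation}
The number $b_h$ is the burst scale of node $h$ and $\delta_h$ is its effective spare capacity. The rate $c_h$ measures how quickly its service fluctuates. We regard the egress as an additional node $H+1$ with $c_{H+1}=\infty$.

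Node $j$ \emph{outranks} node $k$ if $b_j>b_k$, or if $b_j=b_k$ and $j>k$. The egress outranks every node. Let $k^+$ be the smallest $j>k$ that outranks $k$, and let $k^-$ be the largest $j<k$ that outranks $k$, if there is one. An \emph{allocation} gives each node $k\le H$ a parent $\pi(k)\in\{k^-,k^+\}$ and two rates $p_k,q_k>0$, such that for all $k,h\le H$
\begin{equation}
p_k\le\min\{c_k,c_{\pi(k)}\},\qquad
q_h+\sum_{k:\ h\text{ strictly between }k\text{ and }\pi(k)}p_k\le\delta_h .
\label{alloc}
\end{equation}
In words, node $k$ keeps the rate $q_k$ for itself and reserves the rate $p_k$ at every node on the way to its parent. The quantity that governs our bounds is
\begin{equation}
\Psi=\inf_{\text{allocations}}\ \sum_{k=1}^H b_k\Big(6+\log\frac{c_k^2}{p_kq_k}\Big).
\label{psi}
\end{equation}
If $p_k$ may be split between the two possible parents, (\ref{psi}) becomes a convex program in at most $3H$ variables. Keeping only the larger share of each $p_k$ gives an allocation within $(\log 2)\sum_kb_k$ of the infimum.

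\section{Probabilistic Bounds on Backlog and Delay}
\label{sec:bounds}
The first theorem holds for all networks of Section \ref{sec:SNC}, whether or not the nodes are work-conserving.

\begin{theorem}
\label{thm:upper}
Let $\theta,\theta_1,\ldots,\theta_H$ be admissible exponents for a tandem network as in Section \ref{sec:SNC}.
\begin{enumerate}
\item Backlog bound: for all $t\in\mathbb N_0$ and $x\ge0$,
\begin{equation}
P\{B(t)>x\}\le P\{B>x\}\le\tilde\varepsilon(x).
\label{backlog}
\end{equation}
\item Delay bound: for all $t,d\in\mathbb N_0$,
\begin{equation}
P\{W(t)>d\}\le P\{W>d\}\le\tilde\varepsilon(\alpha(\theta)d).
\label{delay}
\end{equation}
\end{enumerate}
The error function is $\tilde\varepsilon(x)=e^{-\theta(x-\Psi)}$, with $\Psi$ from (\ref{psi}).
\end{theorem}

The proof cuts the network into layers. The layer at level $y$ contains the nodes with $b_k>y$, each with its own exponent, and it is estimated by a union bound over a time grid adapted to $y$. Put
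\[
Y_h(u,v)=\theta_h\big(\beta_h(\theta_h)(v-u)-S_h(u,v)\big),
\]
so that $E[e^{Y_h(u,v)}]=1$. The first lemma controls the error made inside the cells of the grid. It uses Doob's inequality $\|\max_{j\le n}|U_j|\|_2\le2\|U_n\|_2$ for martingales and nonnegative submartingales.

\begin{lemma}
\label{lem:cell}
Let $I$ and $J$ each consist of $n+1$ consecutive integers in $\mathbb N_0$, where $n\le y/c_h$, and let either $I=J$ or $\max I<\min J$. Then
\[
E\Big[\max_{u\in I,\,v\in J,\,u\le v}e^{Y_h(u,v)}\Big]\le\Big(1+2\sqrt{e^{y/b_h}-1}\Big)^2 .
\]
\end{lemma}
\textbf{\textit{Proof:}} Put $s=\sqrt{e^{y/b_h}-1}$. By (\ref{params}),
\[
E\big[e^{2Y_h(0,n)}\big]=e^{2\theta_h(\beta_h(\theta_h)-\beta_h(2\theta_h))n}\le e^{y/b_h}.
\]
Hence the martingale $e^{Y_h(0,u)}-1$ has $L^2$ norm at most $s$ at time $n$, and Doob's inequality gives $\|\max_{u\le n}e^{Y_h(0,u)}-1\|_2\le2s$. Let $R(v)=\max_{0\le u\le v}e^{Y_h(u,v)}$. Reversing the increments shows that also $\|R(n)-1\|_2\le2s$.

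If $\max I<\min J$, split $(u,v]$ at $\max I$ and $\min J$. The maximum becomes a product of three independent factors, whose means are at most $1+2s$, $1$ and $1+2s$.

If $I=J$, we may assume that $I=\{0,\ldots,n\}$. Since $R(v+1)=\max\{1,R(v)e^{Y_h(v,v+1)}\}$, the process $R-1$ is a nonnegative submartingale. A second use of Doob's inequality gives $E[\max_{v\le n}R(v)]\le1+4s\le(1+2s)^2$. $\blacksquare$

Now fix an allocation. For a path, let $G_k$ be the sum of $\ell_h$ over the nodes $h$ strictly between $k$ and $\pi(k)$. For $y>0$, define
\[
Z_k=Y_k(t_{k+1},t_k)-\theta_kq_k\ell_k-\theta_kp_kG_k,\qquad
M_y=\sup_{\text{paths}}\ \sum_{k:\,b_k>y}Z_k .
\]

\begin{lemma}
\label{lem:layer}
For every $y>0$,
\[
\log E\big[e^{M_y}\big]\le\varphi(y):=\sum_{k:\,b_k>y}\Big(\log\frac{c_k^2}{p_kq_k}+f(y/b_k)\Big),
\]
where $f(z)=2\log(1+2\sqrt{e^z-1})+\log(4+1/z)+\log(2+1/z)$.
\end{lemma}
\textbf{\textit{Proof:}} Let $\mathcal K=\{k\le H:b_k>y\}$. The parent of a node in $\mathcal K$ belongs to $\mathcal K$ or is the egress. For $k\in\mathcal K$, partition $\mathbb N_0$ into cells of $w_k=\lceil y/c_k\rceil$ consecutive integers. These cells have diameter $w_k-1\le y/c_k$.

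If $\pi(k)>k$, then $G_k=t_{k+1}-t_{\pi(k)}$. If $\pi(k)<k$, then $G_k=t_{\pi(k)+1}-t_k$. In both cases $G_k$ is the distance between an endpoint of the interval of $k$, which we call its near endpoint, and a specified endpoint of the interval of the parent. Let $I_k$ and $J_k$ be the cells, in the grid of $k$, that contain the near endpoint and the other endpoint of $k$. Let $I_k'$ be the cell, in the grid of the parent, that contains the specified endpoint of the parent. Thus $I_k'$ is a fixed one of $I_{\pi(k)}$ and $J_{\pi(k)}$, and we take $I_k'=\{0\}$ if the parent is the egress.

Group the paths according to the list $(I_k,J_k)_{k\in\mathcal K}$, and bound the supremum over lists by a sum. Lemma \ref{lem:cell} and the independence of the nodes give
\begin{equation}
E\big[e^{M_y}\big]\le\prod_{k\in\mathcal K}\Big(1+2\sqrt{e^{y/b_k}-1}\Big)^2
\sum_{\text{lists}}\ \prod_{k\in\mathcal K}
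e^{-\theta_kq_k\operatorname{dist}(I_k,J_k)}\,e^{-\theta_kp_k\operatorname{dist}(I_k',I_k)} .
\label{lists}
\end{equation}
We sum out the nodes in increasing order of rank, so that each node is treated before its parent. We use $\sum_{j\ge0}e^{-aj}\le1+1/a$, $w_k\ge y/c_k$ and $p_k,q_k\le c_k$.

Given $I_k$, the cell $J_k$ equals $I_k$ or lies on a known side of it. The sum over $J_k$ is therefore at most
\[
2+\frac{b_k}{q_kw_k}\le\frac{c_k}{q_k}\Big(2+\frac{b_k}{y}\Big).
\]
Given $I_k'$, the cell $I_k$ meets $I_k'$ or lies on a known side of it. The diameter of $I_k'$ is at most $y/c_{\pi(k)}\le y/p_k$, so at most $2+y/(p_kw_k)$ cells meet $I_k'$. The sum over $I_k$ is therefore at most
\[
3+\frac{y}{p_kw_k}+\frac{b_k}{p_kw_k}\le\frac{c_k}{p_k}\Big(4+\frac{b_k}{y}\Big).
\]
Neither estimate depends on the cells that remain to be summed. Inserting them in (\ref{lists}) proves the lemma. $\blacksquare$

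\textbf{\textit{Proof of Theorem \ref{thm:upper}:}} Write $\alpha=\alpha(\theta)$ and let
\[
M=\sup_{\text{paths}}\Big\{\alpha t_1-\sum_hS_h(t_{h+1},t_h)\Big\}.
\]
Fix an allocation. Multiplying the second constraint in (\ref{alloc}) by $\ell_h$ and summing over $h$ gives $\sum_h\delta_h\ell_h\ge\sum_k(q_k\ell_k+p_kG_k)$. Since $b_k\le1/\theta$, every path satisfies
\[
\alpha t_1-\sum_hS_h(t_{h+1},t_h)=\sum_h\big(b_hY_h(t_{h+1},t_h)-\delta_h\ell_h\big)
\le\sum_kb_kZ_k=\int_0^{1/\theta}\sum_{k:\,b_k>y}Z_k\,dy .
\]
Hence $M\le\int_0^{1/\theta}M_y\,dy$. Jensen's inequality for the probability measure $\theta\,dy$ on $(0,1/\theta)$, followed by Lemma \ref{lem:layer}, gives
\[
E\Big[\exp\Big(\theta M-\theta\int_0^{1/\theta}\varphi(y)\,dy\Big)\Big]
\le\theta\int_0^{1/\theta}E\big[e^{M_y-\varphi(y)}\big]dy\le1 .
\]
The function $w\mapsto\log(1+2\sqrt w)$ is concave, and $\int_0^1\log(a+1/z)\,dz=(1+1/a)\log(1+a)$. Therefore
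\[
\int_0^1f(z)\,dz\le2\log\big(1+2\sqrt{e-2}\big)+\tfrac54\log5+\tfrac32\log3<6 ,
\]
and $\int_0^{1/\theta}\varphi(y)\,dy$ is at most the sum in (\ref{psi}). Taking the infimum over allocations, we obtain $E[e^{\theta M}]\le e^{\theta\Psi}$.

For $d\in\mathbb N_0$, let $V_d=\sup_{u\ge0}\{A(d,d+u)-\alpha u\}$. The maximal inequality for the mean-one martingale $e^{\theta(A(d,d+u)-\alpha u)}$ gives $P\{V_d>z\}\le e^{-\theta z}$ for all real $z$. As $V_d$ and $M$ are independent,
\[
P\{V_d+M>x\}\le e^{-\theta x}E\big[e^{\theta M}\big]\le\tilde\varepsilon(x).
\]
The backlog bound follows from $B\le V_0+M$. If $W>d$, then $B>A(d)$. In that case some path has $t_1>d$ and $A(d,t_1)>\sum_hS_h(t_{h+1},t_h)$, which implies $V_d+M>\alpha d$. This proves the delay bound. $\blacksquare$

For any $0<\theta<\theta^*$, the common exponents $\theta_h=\theta$ are admissible. With $\pi(k)=k+1$, $p_k=\min\{c_k,c_{k+1}\}$ and $q_k=\delta_k$, the theorem then gives
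\[
P\{B(t)>x\}\le e^{6H-\theta x}\prod_{h=1}^H\frac{c_h}{\delta_h}\ \prod_{h=1}^{H-1}\max\Big\{1,\frac{c_h}{c_{h+1}}\Big\}.
\]
So it reaches every decay rate that (\ref{mgf}) reaches. The next section shows what the freedom to use different exponents achieves.

\section{Accuracy of the Bounds}
\label{sec:accuracy}
A converse needs some assumption, since even at a single node $1/\theta_h$ can be far larger than the typical backlog. Let $K\ge3$. We call a network with admissible exponents \emph{$K$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] For every node $h$, $\max\{g_h,c_h\}\le K\delta_h$.
\item[(R2)] For every node $h$ there is an integer $m_h\ge1$ with $P\{\lambda m_h-S_h(m_h)\ge b_h/K\}\ge1/K$.
\item[(R3)] Either $\theta=\min_{h\ge1}\theta_h$, or there is an integer $m_0\ge1$ with $P\{A(m_0)-(\lambda+g_0)m_0\ge1/(K\theta)\}\ge1/K$.
\end{itemize}
These conditions say that the exponents describe each process correctly in isolation. They do not involve the order of the nodes, and they allow the ratios $b_h/b_k$ and $\delta_h/\delta_k$ to be arbitrarily large. Lemma \ref{lem:examples} below verifies them with an absolute constant for two families of processes.

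\begin{theorem}
\label{thm:lower}
For every $K\ge3$ there is a constant $C$, depending only on $K$, with the following property. In every $K$-regular tandem network of work-conserving nodes,
\begin{equation}
\frac1C\Big(\Psi+\frac1\theta\Big)\le E[B]\le\Psi+\frac1\theta .
\label{mean}
\end{equation}
Moreover, let $0<\varepsilon\le1/C$ and $x_\varepsilon=\Psi+\theta^{-1}\log(1/\varepsilon)$.
\begin{enumerate}
\item Backlog: $P\{B>x_\varepsilon\}\le\varepsilon\le P\{B>x_\varepsilon/C\}$.
\item Delay: $P\{W>\lceil x_\varepsilon/\alpha(\theta)\rceil\}\le\varepsilon\le P\{W>x_\varepsilon/(C\alpha(\theta))\}$.
\end{enumerate}
\end{theorem}

The main task is to construct a random path whose expected value in (\ref{steady}) has order $\Psi$. Each node will search a time window for a period of unusually poor service, and the other nodes will stretch or shorten their intervals to make room. These adjustments have mean zero, so their squares add up. For this reason we need a version of the allocation problem with quadratic constraints.

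The \emph{routes} of node $k$ are the set of nodes $\{k,\ldots,k^+\}\setminus\{H+1\}$ and, if $k^-$ exists, the set $\{k^-,\ldots,k\}$. We call $k$ their owner. Routes with different owners or directions are regarded as distinct.

\begin{lemma}
\label{lem:dual}
Assume (R1). There are numbers $r_e>0$ for the routes $e$, and numbers $\gamma_k,L_k\ge0$ and $\Delta_k>0$ for the nodes $k$, such that
\begin{gather}
\sum_{e\ni h}r_e^2\le\delta_h^2\ \text{ for all }h,\qquad \sum_h\gamma_h\delta_h^2=\sum_kb_k,
\label{dual1}\\
r_e\sum_{h\in e}\gamma_h=\Delta_k=\frac{b_k}{2\delta_k}e^{L_k}\ \text{ for every route $e$ of $k$},
\label{dual2}\\
\Psi\le\sum_kb_k\big(6+\log(12K^2)+2L_k\big).
\label{dual3}
\end{gather}
\end{lemma}
\textbf{\textit{Proof:}} Let $\bar r_k$ be the sum of $r_e$ over the routes of $k$. Maximize $\sum_kb_k\log\bar r_k$ over $r\ge0$, subject to $\sum_{e\ni h}r_e^2\le\delta_h^2$ for all $h$. The feasible set is convex and compact and has a strictly feasible point. The Karush--Kuhn--Tucker conditions at a maximizer provide multipliers $\gamma_h,\eta_e\ge0$ with
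\[
\frac{b_k}{\bar r_k}+\eta_e=r_e\sum_{h\in e}\gamma_h\qquad\text{for every route $e$ of $k$},
\]
where $\eta_er_e=0$, and $\gamma_h=0$ unless the constraint at $h$ is tight. The left side is positive, so $r_e>0$ and $\eta_e=0$. Put $\Delta_k=b_k/\bar r_k$ and $L_k=\log(2\delta_k/\bar r_k)$. A route contains its owner, so $L_k\ge0$. This gives (\ref{dual2}). Also
\[
\sum_h\gamma_h\delta_h^2=\sum_er_e^2\sum_{h\in e}\gamma_h=\sum_k\bar r_k\Delta_k=\sum_kb_k ,
\]
which gives (\ref{dual1}).

For each $k$, choose a route $e(k)$ of $k$ with $r_{e(k)}\ge\bar r_k/2$, and let $\pi(k)$ be the corresponding one of $k^-$ and $k^+$. Put $p_k=r_{e(k)}^2/(6\delta_k)$ and $q_k=\delta_k/2$. To check (\ref{alloc}), fix $h$ and let $T(s)$ be the sum of $r_{e(k)}^2$ over all $k$ with $h\in e(k)$ and $\delta_k\le s$. Clearly $T(s)\le\delta_h^2$. Routes are intervals, so each route in this sum contains the largest $j\le h$ with $\delta_j\le s$ or the smallest $j\ge h$ with $\delta_j\le s$. The constraints at these two nodes give $T(s)\le2s^2$. Hence
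\[
\sum_{k:\,h\in e(k)}p_k=\frac16\int_0^\infty\frac{T(s)}{s^2}\,ds
\le\frac16\Big(2\delta_h+\int_{\delta_h}^\infty\frac{\delta_h^2}{s^2}\,ds\Big)=\frac{\delta_h}2 .
\]
This implies both constraints in (\ref{alloc}), because $\delta_h\le c_h$ and $e(k)$ contains $k$ and, unless it is the egress, $\pi(k)$. Finally $p_k\ge\bar r_k^2/(24\delta_k)=\delta_ke^{-2L_k}/6$. By (R1), $c_k^2/(p_kq_k)\le12K^2e^{2L_k}$, which proves (\ref{dual3}). $\blacksquare$

In what follows, $C_1,C_2,\ldots$ denote constants that depend only on $K$. Put $\tau_h=b_h/\delta_h$. By (R2) and Chernoff's bound, $1/K\le e^{\theta_h(\lambda-\beta_h(\theta_h))m_h}\le e^{-m_h/\tau_h}$. Condition (R2) also forces $\lambda m_h\ge b_h/K$. With $m_h\ge1$ and (R1), we obtain
\begin{equation}
m_h\le\tau_h\log K,\qquad\delta_h\le b_h\log K,\qquad\mu_h\le(1+K^2\log K)\lambda .
\label{basic}
\end{equation}

\begin{lemma}
\label{lem:path}
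In a $K$-regular network, $\Psi\le C_1E[B]$.
\end{lemma}
\textbf{\textit{Proof:}} For real $0\le u\le v$, define the \emph{value} of $(u,v]$ for node $h$ as $\lambda(\lfloor v\rfloor-\lfloor u\rfloor)-S_h(\lfloor u\rfloor,\lfloor v\rfloor)$. Values are additive, and disjoint intervals use disjoint slots. Let $\bar M$ be the supremum over paths of the total value of the $H$ intervals. Allowing real endpoints does not change $\bar M$. Averaging over $A$ in (\ref{steady}) gives $E[B]\ge E[\bar M]$.

For a first estimate, go through the nodes $h=H,\ldots,1$. Give node $h$ the next $m_h$ slots if their value is at least $b_h/K$, and no slots otherwise. By (R2) and independence,
\begin{equation}
E[\bar M]\ge K^{-2}\sum_hb_h .
\label{greedy}
\end{equation}
We now construct a second path, which collects the terms $b_kL_k$ of Lemma \ref{lem:dual}. The constants $\Lambda$ and $L_0$ below are large and depend only on $K$, and $\Lambda$ is chosen first.

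\emph{Step 1: the initial layout.} Put $a_h=\gamma_h\delta_h$, so that $\sum_h\delta_ha_h=\sum_hb_h$ by (\ref{dual1}). Call node $k$ \emph{active} if $L_k\ge L_0$ and $a_k\le\tau_kL_k$. An inactive node has $b_kL_k\le L_0b_k+\delta_ka_k$, so
\begin{equation}
\sum_{k\text{ inactive}}b_kL_k\le(L_0+1)\sum_kb_k .
\label{inactive}
\end{equation}
For active $k$, put $n_k=\lfloor L_k/(4\log K)\rfloor$ and $N_k=\lceil e^{L_k/2}\rceil$. We take $L_0\ge4\log K$, so that $n_k\ge L_k/(8\log K)$.

Starting at the origin, lay out three consecutive intervals for each of the nodes $h=H,\ldots,1$: a \emph{margin}, a \emph{core} and a second margin. The core has length $n_hm_h$ if $h$ is active, and length $0$ otherwise. Each margin has initial length $(\Lambda+2)a_h$. Only the lengths of margins will be changed, and the intervals always remain contiguous. A margin of $h$ is \emph{live} while its length differs from its initial length by at most $\Lambda a_h$.

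\emph{Step 2: moving the cores.} Treat the active nodes in decreasing order of rank, and consider the turn of node $k$. For each route $e$ of $k$ and each $h\in e$, designate by a fixed rule one margin of $h$, and give it the weight $\gamma_h$. For the downstream route, this margin must lie between the cores of $k$ and $k^+$, where the core of the egress is the origin. For the upstream route, it must lie between the cores of $k$ and $k^-$. The turn is \emph{enabled} if, on each route of $k$, the live designated margins carry at least half of the total weight. If the turn is not enabled, nothing is done.

In an enabled turn, a \emph{move} by $U\in[-\Delta_k,\Delta_k]$ adds the total length $U$ to the live designated margins of the downstream route, in proportion to their weights. In the same way it subtracts $U$ from those of the upstream route, if that route exists. The core of $k$ is shifted by $U$. The cores treated earlier stay in place: their nodes outrank $k$, so none of them lies strictly between $k^-$ and $k^+$, and none lies upstream of $k$ if $k^-$ does not exist. By (\ref{dual2}) and (\ref{dual1}), a margin of $h\in e$ changes by at most
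\begin{equation}
\frac{2\Delta_k\gamma_h}{\sum_{j\in e}\gamma_j}=2\gamma_hr_e\le2a_h .
\label{change}
\end{equation}
Only live margins change, so the length of every margin of $h$ stays in $[0,(2\Lambda+4)a_h]$.

The $N_k$ moves $U_i=\Delta_k(2i-1-N_k)/N_k$, $1\le i\le N_k$, define $N_k$ \emph{candidate} positions for the core of $k$. We carry out the move whose candidate has the largest value for node $k$, breaking ties uniformly with independent randomness. For large $L_0$, the spacing of the candidates satisfies
\begin{equation}
\frac{2\Delta_k}{N_k}\ge\frac{\tau_k}2e^{L_k/2}\ge\Big(\frac14+2\Lambda+4\Big)\tau_kL_k\ge n_km_k+(2\Lambda+4)a_k ,
\label{spacing}
\end{equation}
by (\ref{dual2}), (\ref{basic}) and the definition of an active node. In particular the candidates are disjoint. Each contains exactly $n_km_k$ slots, and $S_k$ is independent of all earlier turns. Given the earlier turns, the candidate values are therefore i.i.d.\ and the chosen index is uniform, so the move has mean zero. After the last turn, the three intervals of each node together form its interval in our path.

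\emph{Step 3: most turns are enabled.} By Step 2, the length of each margin of $h$ is a martingale indexed by the turns. By (\ref{change}) and (\ref{dual1}), its variance never exceeds $4\gamma_h^2\sum_{e\ni h}r_e^2\le4a_h^2$. By Chebyshev's inequality, a given margin fails to be live at a given turn with probability at most $4/\Lambda^2$. (If $a_h=0$, it is always live.) Apply Markov's inequality to the weight of such margins on each of the at most two routes. It follows that a given turn is not enabled with probability at most $16/\Lambda^2$.

\emph{Step 4: the value of the cores.} Let $k$ be active. A candidate consists of $n_k$ blocks of $m_k$ slots. By (R2), its value is at least $n_kb_k/K$ with probability at least $K^{-n_k}\ge e^{-L_k/4}$. Let $F$ be the event that the turn of $k$ is not enabled, or that none of the candidates $2,\ldots,N_k$ reaches this value. For large $\Lambda$ and $L_0$,
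\[
P\{F\}\le\frac{16}{\Lambda^2}+\exp\big(-(N_k-1)e^{-L_k/4}\big)\le\frac1{4K^2\log K}.
\]
Outside $F$, the final core has value at least $n_kb_k/K$. On $F$, its value is at least that of the first candidate if the turn is enabled, and equals that of the unmoved core otherwise. In both cases the comparison value has conditional mean $-g_kn_km_k$ given $F$. By (R1) and (\ref{basic}), this mean is at least $-n_kb_kK\log K$. The expected value of the core is thus at least
\[
\frac{3n_kb_k}{4K}-\frac{n_kb_k}{4K}\ge\frac{b_kL_k}{16K\log K}.
\]

\emph{Step 5: the value of the margins.} Fix a node $h$. The construction inspects $S_h$ only on the slots of the candidates of $h$, if there are any. These slots are determined by the other service processes and the tie-breaking variables. Condition on those processes and variables, and on the inspected increments of $S_h$. This determines the final layout and leaves the law of the other increments of $S_h$ unchanged. By (\ref{spacing}), the final margins of $h$ meet no candidate of $h$. Each of their slots therefore has conditional expected value $-g_h$. There are at most $2((2\Lambda+4)a_h+1)$ such slots. By (R1), (\ref{basic}) and $\sum_h\delta_ha_h=\sum_hb_h$, the expected value of all margins together is at least $-C_2\sum_hb_h$.

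Steps 4 and 5 and (\ref{inactive}) give
\[
E[\bar M]\ge\frac1{16K\log K}\sum_kb_kL_k-C_3\sum_kb_k .
\]
Together with (\ref{greedy}), this bounds both $\sum_kb_k$ and $\sum_kb_kL_k$ by $C_4E[\bar M]$. The lemma now follows from (\ref{dual3}). $\blacksquare$

\textbf{\textit{Proof of Theorem \ref{thm:lower}:}} All upper bounds follow from Theorem \ref{thm:upper}. Write $\alpha=\alpha(\theta)$. We first show that
\begin{equation}
\min\big\{P\{B>x\},\,P\{\alpha W>x\}\big\}\ge C_5^{-1}e^{-C_5\theta x}\qquad\text{for all }x\ge0 .
\label{tail}
\end{equation}
In the first case of (R3), take a node $h$ with $\theta_h=\theta$ and put $m=m_h$. In the second case, take a node $h$ with $g_h=g_0$ and put $m=m_0$. Let $Q=\sup_{u\ge0}\{A(u)-S_h(u)\}$, so that $Q\le B$, and let $j=\lceil K\theta x\rceil+1$. Apply Jensen's inequality to $A$ in the first case and to $S_h$ in the second, and then apply (R2) or (R3) to $j$ consecutive blocks of $m$ slots. This gives
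\[
E[(Q-x)^+]\ge E\big[(A(jm)-S_h(jm)-x)^+\big]\ge\frac{K^{-j}}{K\theta}.
\]
Since $\alpha(\theta)\le\beta_h(\theta)$, the process $e^{\theta(A(u)-S_h(u))}$ is a supermartingale. Thus $P\{Q>z\}\le e^{-\theta z}$ and $E[Q^2]\le2/\theta^2$. The Cauchy--Schwarz inequality yields $P\{Q>x\}\ge K^{-2j-2}/2$, which proves (\ref{tail}) for $B$.

Next let $d=\lfloor x/\alpha\rfloor$. The events
\[
\{S_h(d)\le2\mu_hd\}\qquad\text{and}\qquad\Big\{\sup_{u\ge0}\{A(d,d+u)-S_h(d,d+u)\}>2\mu_hd\Big\}
\]
are independent, and together they imply $B>A(d)$, that is, $W>d$. Hence $P\{\alpha W>x\}\ge\frac12P\{Q>2\mu_hd\}$. By (\ref{basic}) and $\lambda\le\alpha$, we have $\mu_hd\le(1+K^2\log K)x$. This completes the proof of (\ref{tail}). The lower bound in (\ref{mean}) follows from (\ref{tail}) and Lemma \ref{lem:path}.

For the quantiles there are two cases. Suppose first that $\theta\Psi\le\log(1/\varepsilon)$, so that $x_\varepsilon\le2\theta^{-1}\log(1/\varepsilon)$. At $x=x_\varepsilon/(4C_5)$, the right side of (\ref{tail}) is at least $\sqrt\varepsilon/C_5$. This is at least $\varepsilon$ when $\varepsilon\le C_5^{-2}$.

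Suppose now that $\theta\Psi>\log(1/\varepsilon)\ge1$. Then $x_\varepsilon\le2\Psi$, and (\ref{backlog}) gives $E[B^2]\le\Psi^2+2\Psi/\theta+2/\theta^2\le5\Psi^2$. By Lemma \ref{lem:path} and the Paley--Zygmund inequality,
\[
P\Big\{B>\frac{\Psi}{2C_1}\Big\}\ge\frac1{20C_1^2}.
\]
With $V_0$ as in the proof of Theorem \ref{thm:upper}, we have $B\le A(W)\le\alpha W+V_0$. Therefore
\[
P\Big\{\alpha W>\frac\Psi{4C_1}\Big\}\ge\frac1{20C_1^2}-e^{-\theta\Psi/(4C_1)}\ge\frac1{20C_1^2}-\varepsilon^{1/(4C_1)} .
\]
Both probabilities are at least $\varepsilon$ once $\varepsilon$ is below a constant that depends only on $K$. $\blacksquare$

We turn to concrete networks. The index $0$ refers to the arrivals, and $\sigma_h^2$ denotes the variance of one increment of process $h$.

\begin{lemma}
\label{lem:examples}
Suppose that each of the processes $h=0,\ldots,H$ is of one of the following types.
\begin{itemize}
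\item[(a)] Batch Poisson: an increment is $z_h>0$ times a Poisson variable of mean $\nu_h\le1$, and $g_h\le\lambda$.
\item[(b)] Bounded, in heavy traffic: $\sigma_h>0$, and an increment differs from its mean by at most $\sigma_h^2/(10g_h)$.
\end{itemize}
The arrivals may also have a constant rate. Put $\theta_h=g_h/(4\sigma_h^2)$, with $\theta_0=\infty$ for a constant rate, and $\theta=\min_{0\le h\le H}\theta_h$. Then $g_h/2\le\delta_h\le c_h\le g_h$ for every node $h$, and the network is $300$-regular.
\end{lemma}
\textbf{\textit{Proof:}} Let $\xi_0=A(1)-\lambda$, and let $\xi_h=\mu_h-S_h(1)$ for $h\ge1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\log E[e^{s\xi_h}]\le\sigma_h^2s^2$ for $0\le s\le2\theta_h$, for both types. Hence $\alpha(\theta)\le\lambda+g_0/4$, $\beta_h(\theta_h)\ge\mu_h-g_h/4$ and $\beta_h(2\theta_h)\ge\mu_h-g_h/2$. This proves admissibility, the stated inequalities and (R1).

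For (R2) and (R3), it suffices to find for each nonconstant process an integer $m$ such that, with probability at least $1/300$, a sum of $m$ independent copies of $\xi_h$ is at least $g_hm+1/(300\theta_h)$.

Suppose that $E|\xi_h|^3\le\sigma_h^4/(10g_h)$. Then $\sigma_h\ge10g_h$, and we take $m=\lfloor\sigma_h^2/g_h^2\rfloor$. By the Berry--Esseen theorem \cite{beek}, the distribution function of the standardized sum differs from the standard normal one by at most $E|\xi_h|^3/(\sigma_h^3\sqrt m)\le0.102$. So the sum is at least $1.1\sigma_h\sqrt m$ with probability at least $0.03$. This suffices, because $1.1\sigma_h\sqrt m-g_hm\ge0.1\sigma_h\sqrt m\ge1/(50\theta_h)$.

The third-moment condition always holds for type (b). For type (a) we have $\sigma_h^2=\nu_hz_h^2$ and $E|\xi_h|^3\le2\nu_hz_h^3$, so it holds if $g_h\le\nu_hz_h/20$. Otherwise $1/\theta_h\le80z_h$, and we take $m=\lceil1/\nu_h\rceil$, so that $1\le\nu_hm\le2$. A node offers no service in $m$ slots with probability at least $e^{-2}$, and $\lambda m\ge z_h/2$. The arrivals contain at least five batches with probability at least $1/300$, and $(\lambda+g_0)m\le4z_0$. In both cases the required excess is reached. $\blacksquare$

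For these networks, the constant in Theorem \ref{thm:lower} is absolute. The next result shows that the competition for spare capacity in (\ref{alloc}) has a real effect even if all nodes carry the same load.

\begin{corollary}
\label{cor:loglog}
Consider a network as in Lemma \ref{lem:examples} with $H\ge3$ work-conserving nodes of equal mean rate $\mu$, and put $\Sigma=\sum_{h=0}^H\sigma_h^2/(\mu-\lambda)$. For an absolute constant $C$,
\[
\Sigma/C\le E[B]\le C\,\Sigma\log\log H .
\]
For every $H=2^J-1$ with $J\ge2$, there is such a network with $E[B]\ge C^{-1}\Sigma\log\log H$.
\end{corollary}
\textbf{\textit{Proof:}} Put $g=\mu-\lambda$. We have $b_h=4\sigma_h^2/g$, $\Psi\ge6\sum_hb_h$ and $4\sigma_0^2/g\le1/\theta\le4\Sigma$. The first inequality thus follows from (\ref{mean}).

For the second, let $\pi(k)$ be the nearer of the available parents. Consider the nodes with $2^i\le|\pi(k)-k|<2^{i+1}$. Any two of them are at distance at least $2^i$, because one outranks the other. So a given node $h$ lies strictly between $k$ and $\pi(k)$ for at most four of them, and for none if $i=0$. In total, at most $4\log_2H$ nodes reserve capacity at $h$. Hence $q_k=g/4$ and $p_k=g/(16\log_2H)$ form an allocation, and $\Psi\le(6+\log(64\log_2H))\sum_kb_k$.

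For the example, take arrivals of constant rate $\lambda=1/2$ and batch Poisson nodes with $\mu=1$. Let $z_k$ be the largest power of two that divides $k$. Then $b_k=8z_k$ and $\sum_kz_k=J2^{J-1}\ge JH/2$. Every node that outranks $k$, including the egress, has an index divisible by $z_k$. Thus at least $z_k-1$ nodes lie strictly between $k$ and $\pi(k)$. Summing the constraints (\ref{alloc}) gives $\sum_kp_kz_k\le2Hg$ for every allocation. Jensen's inequality and $c_k\ge g/2$ now give
\[
\sum_kz_k\log\frac{c_k}{p_k}\ge\Big(\sum_kz_k\Big)\log\frac{\sum_kz_k}{4H}\ge\Big(\sum_kz_k\Big)\log\frac J8 .
\]
As $q_k\le c_k$, it follows that $\Psi\ge(\log J)\sum_kb_k$, and (\ref{mean}) completes the proof. $\blacksquare$

To compare with the earlier bounds, keep the constant rate $\lambda=1/2$ and batch Poisson nodes of mean rate $1$. Let the batch size be $H$ at the last node and $1$ at all others. The allocation $\pi(k)=k+1$, $p_k=q_k=1/4$ gives
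\[
x_\varepsilon\le120H+8H\log(1/\varepsilon).
\]
On the other hand, $\beta_H(s)\le1/(Hs)$ implies $\theta^*\le2/H$, so each of the $H$ factors in (\ref{mgf}) is at least $H$. The bound (\ref{mgf}) is therefore trivial for all $x\le\frac12H^2\log H$, and dropping one of its factors does not change this order. The formula of \cite{ak} is stated only for $x\ge(H-1)/\theta^*\ge H(H-1)/2$. For fixed $\varepsilon$, the backlog bound of Theorem \ref{thm:upper} is thus smaller than both by a factor of order at least $H$.

Theorem \ref{thm:lower} also explains why the error function must depend on more than $\theta^*$ and $H$. Take a constant arrival rate $\lambda\le1/4$ and two work-conserving batch Poisson nodes with $g_1=\lambda$, $g_2=4\lambda^2$ and $z_h=g_h/\mu_h$. Lemma \ref{lem:examples} applies with $b_1=b_2=4$, so $\theta^*\ge1/4$. Every allocation has $p_1\le c_2\le4\lambda^2$, while $c_1\ge\lambda/2$. Hence $\Psi\ge4\log(1/(8\lambda))$, and $E[B]\to\infty$ as $\lambda\to0$. The formula of \cite{ak} would keep $E[B]$ bounded here, so it does not hold in the generality stated there.

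\section{Conclusions}
\label{sec:conclusion}
Giving each node its own exponent and sharing the spare capacity along the path leads to end-to-end bounds for tandem networks with independent increments. For regular networks of work-conserving nodes, the resulting mean backlog, and the backlog and delay quantiles at small violation probabilities, are correct up to a constant factor, however long and heterogeneous the path is. The constants have not been optimized. On paths of similar nodes at moderate load, or far in the tail of a fixed network, earlier bounds on the violation probability can be numerically smaller. We have not proved a converse outside the regular class, for example for very lightly loaded nodes.

\end{document}
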